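# The Price of Corrupted Users in Online Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that shares data among similar users learns faster, but one dishonest user can then mislead it about many others. Wang, Xie, Yu, Li and Lui (2023) formalized this as the LOCUD problem, with $u$ users in $m$ unknown clusters, dimension $d$, cluster gap $\gamma$ and arm diversity $\tilde\lambda_x$. Their algorithm must be told the corruption level $C$, and its regret bound charges $u\sqrt d/(\gamma^2\tilde\lambda_x)+md$ per unit of corruption. We give an efficient algorithm, NAVE, that knows none of $C,m,\gamma,\tilde\lambda_x$ and has regret
$$\tilde O\big(\sqrt{dmT}+ud/(\gamma\tilde\lambda_x)+C/\tilde\lambda_x\big)$$
for every fixed arrival order of the users. The corruption term no longer involves $u$, $m$ or $\gamma$, and it drops to $\tilde O(C)$ for arms uniform on the sphere. We also determine the minimax regret for known $C$, constant gap, well-conditioned arms and long horizons. Up to logarithmic factors it is $\sqrt{dmT}+\min\{C/\lambda,\sqrt{dCT},udC,T\}$, where $\lambda$ is the diversity of greedily chosen arms. This answers the question of Wang et al. on whether their $\Omega(dC)$ lower bound can be strengthened.

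## 1 Introduction

Online platforms see only a little feedback from each user, so they group users with similar tastes and pool their data [2]. Some of this feedback is fraudulent. A fake rating distorts both the estimate for its author and the decision about whose data to pool. It is therefore important to know how much regret one unit of corruption can cause.

Wang et al. [1] introduced the LOCUD problem to study this question. Their main theorem bounds the regret of their algorithm RCLUB-WCU by
$$\tilde O\Big(\Big(\frac{C\sqrt d}{\gamma^2\tilde\lambda_x}+\frac1{\tilde\lambda_x^2}\Big)u+d\sqrt{mT}+mdC\Big).\tag{1}$$
This result has three limitations. First, $C$ is multiplied by the number of users, even if only one user is corrupted. Second, $C$ is an input. If it is unknown, [1] substitutes $\sqrt T$ and gives no sublinear guarantee above that level. Third, the lower bound in [1] has corruption term only $dC$, and a tighter one is left open.

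The factor $u$ arises from waiting until every user is clustered correctly. Without knowing $C$, an agent cannot tell when this has happened. Our approach tolerates clustering errors and charges each one to the corruption that caused it.

**NAVE.** In *Neighbor AVEraging*, each user computes a least-squares estimate from its own recent data. It then replaces this estimate by the average of all estimates that are statistically close to it. Once the estimates are precise enough to separate clusters, a user can leave its cluster's average, or enter another, only by corrupting its own estimate. The harm it does is at most proportional to that displacement. Exploration is divided among neighbors, so the leading regret term does not depend on arm diversity.

Our contributions are the following.

- We prove that, with no knowledge of $C$ and without uniform arrivals,
$$R(T)=\tilde O\Big(\sqrt{dmT}+\frac{ud}{\gamma\lambda_g}+\frac C{\lambda_g}\Big),\tag{2}$$
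where $\lambda_g\ge\tilde\lambda_x$ is the diversity of greedily chosen arms (Theorem 4).
- We raise the lower bound on the cost of corruption from $dC$ to $\min\{C/\lambda,\sqrt{dCT},udC,T\}$ over instances with $\lambda_g\ge\lambda$. Two clusters suffice (Theorem 5).
- We match this lower bound in all of its regimes when $C$ is known (Theorem 6).

## 2 Related Work

This paper draws on corruption-robust bandits and on clustering of bandits.

The corruption model is due to [6], and [7] obtains an additive dependence on $C$. For one linear bandit and an adversary who sees the chosen arm, [8] proves a lower bound of $\Omega(dC)$. The work [9] attains $\tilde O(d\sqrt T+dC)$ by weighted regression when $C$ is known, and [10, 11] treat adversarial rewards. The papers [12, 13] study adversarial users who have no budget and attack a shared model.

The closest precursor of our upper bound is also in [8]. For one user whose contexts are $\lambda_0$-diverse in the sense of [14], it shows that the greedy algorithm has regret $\tilde O((\sqrt{dT}+C)/\lambda_0)$ without knowing $C$. The idea that diversity gives robustness is theirs. We show that the same price per unit of corruption survives an unknown clustering, we remove diversity from the $\sqrt T$ term, and we prove that the price is necessary.

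Clustering of bandits begins with [2], and [3] allows unequal user frequencies. The work [4] adds uniform exploration. Without corruption, it obtains $\tilde O(d\sqrt{mT}+ud/(\gamma^2\lambda_x))$ for known $\gamma$, and a clustering cost of $\tilde O(ud/(\gamma^5\lambda_x^2))$ for unknown $\gamma$. We know of no earlier improvement of the corruption terms in (1).

Several of our tools are borrowed. Averages of per-user estimates appear in [5, 15], and reward-independent elliptical exploration in [16]. Contracting the error from one epoch to the next follows [7, 17, 18]. Lemma 1(ii) is a resilience bound in the sense of [19]. Our lower bound extends the arm-hiding argument of [8] to a hidden set of users.

## 3 Problem Setup

We write $\|x\|$ for the Euclidean norm and $\|x\|_M=\sqrt{x^\top Mx}$. The users $[u]$ are partitioned into unknown clusters $V_1,\dots,V_m$. Each $i\in V_j$ has preference vector $\theta_i=\theta^j\in\mathbb R^d$ with $\|\theta^j\|\le1$.

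In round $t\in[T]$, user $i_t$ arrives with a nonempty list $\mathcal A_t$ of at most $K$ arms in the unit ball. The agent picks $x_t\in\mathcal A_t$ and observes
$$r_t=x_t^\top\theta_{i_t}+\eta_t+c_t .$$
The noise $\eta_t$ is 1-sub-Gaussian given everything that precedes it. The corruption $c_t$ may depend on the instance and on everything up to and including $x_t$ and $\eta_t$. Any number of users may corrupt and collude, subject to $\sum_t|c_t|\le C$. The regret is
$$R(T)=\mathbb E\sum_{t\le T}\max_{x\in\mathcal A_t}(x-x_t)^\top\theta_{i_t}.$$

**Assumption 1 (Cluster gap).** For some $\gamma\in(0,2]$, $\|\theta^j-\theta^{j'}\|\ge\gamma$ whenever $j\ne j'$.

**Assumption 2 (Oblivious arrivals).** The sequence $i_1,\dots,i_T$ is arbitrary but fixed in advance. Independent uniform arrivals are covered by conditioning on the sequence.

**Assumption 3 (Stochastic arm sets).** Each $\mathcal A_t$ is drawn from a fixed unknown law, independently of the past.

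Let $\mathcal A$ denote an independent draw from this law. Let $x_\theta$ maximize $x^\top\theta$ over $\mathcal A$ with ties broken uniformly, so that $x_0$ is a uniformly chosen arm. Define
$$\lambda_x=\lambda_{\min}(\mathbb E\,x_0x_0^\top),\qquad \lambda_g=\inf_{\theta\in\mathbb R^d}\lambda_{\min}(\mathbb E\,x_\theta x_\theta^\top).$$
Put $h(v)=\max_{x\in\mathcal A}|x^\top v|$. Fix any $\psi\in(0,1]$ such that $\mathbb E\exp(h(v)^2/\psi^2)\le e$ for all unit $v$. The value $\psi=1$ always qualifies. By Jensen's inequality,
$$\mathbb E\,h(v)^2\le\psi^2\|v\|^2,\qquad \lambda_g\le\lambda_x\le\psi^2 .\tag{3}$$
In particular, each round has conditional expected regret at most $2\psi$.

The model of [1] with $K$ arms per round is a special case, and there $\lambda_g\ge\tilde\lambda_x$. The analysis in [1] also lets the number of arms vary. Appendix G covers this as long as the sizes do not react to the interaction.

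We assume $T\ge d$, set $L=\ln(16dKT^2)$, and let $\tilde O$ hide absolute constants and powers of $L$.

## 4 Algorithm

The visits of each user $i$ are cut into consecutive *blocks* $(i,0),(i,1),\dots$. Block $(i,k)$ has *level* $k$ and consists of $n_k=2^k$ visits. The user enters it with an *anchor* $\bar\theta_{i,k}$, which is its current preference estimate, and a neighbor count $q_{i,k}$.

**Algorithm 1: NAVE**

*Input:* $T$, $K$, and optional exploration parameters $p\in[0,1/3]$ and $N\ge0$, both $0$ by default.

*Initialization:* $\bar\theta_{i,0}=0$ and $q_{i,0}=1$ for all $i$. Set $\tau=1+\sqrt{2L}$.

In round $t$, belonging to block $(i,k)$:

1. Set $\alpha_{i,k}=\sqrt{n_k/(dq_{i,k})}$ and $p_k=\min\{1/3,\,p+N/n_k\}$. Let $W_t=I+\sum_sx_sx_s^\top$, summed over the earlier rounds of this block.
2. With probability $p_k$, play a uniform arm. With probability $1/3$, play an *optimistic* arm, maximizing $x^\top\bar\theta_{i,k}+\alpha_{i,k}\|x\|^2_{W_t^{-1}}$. Otherwise play a *greedy* arm, maximizing $x^\top\bar\theta_{i,k}$. Break ties uniformly.
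3. Let $y_t$ be $r_t$ clipped to $[-\tau,\tau]$.
4. If the block ends, let $M_{i,k}=\sum_sx_sx_s^\top$, summed over the block. If $M_{i,k}\not\succeq I$, set $\bar\theta_{i,k+1}=0$ and $q_{i,k+1}=1$. Otherwise *publish*
$$\hat\theta_{i,k}=M_{i,k}^{-1}\sum_sy_sx_s,\qquad \epsilon_{i,k}=\sqrt{2dL/\lambda_{\min}(M_{i,k})}.$$
5. After publishing, let $\mathcal N$ be the set of users $\ell$, including $i$, who have published at level $k$ so far and satisfy $\|\hat\theta_{\ell,k}-\hat\theta_{i,k}\|\le2(\epsilon_{\ell,k}+\epsilon_{i,k})$. Set
$$q_{i,k+1}=|\mathcal N|,\qquad \bar\theta_{i,k+1}=\frac1{|\mathcal N|}\sum_{\ell\in\mathcal N}\hat\theta_{\ell,k}.$$

**Average estimates over direct neighbors.** Every neighbor has the same weight and lies near $\hat\theta_{i,k}$. A corrupted user therefore cannot merge two clusters, as it could by joining connected components. Neighborhoods are recomputed at each level, so no error is permanent.

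**Divide the exploration.** A user with $q$ neighbors scales its bonus by $q^{-1/2}$. This is too little exploration for a single user, but enough for the average.

**Freeze the anchor within a block.** The arms played in a block do not depend on that block's rewards. This saves a factor $\sqrt d$ in the leading term.

The running time is $O(Kd^2)$ per round plus $O(d^3+ud)$ per block.

## 5 Theoretical Analysis

All proofs are in the Appendix.

### 5.1 Regret Analysis of NAVE

Put $\mu=\lambda_g+p\lambda_x$, $\nu_k=n_k(\lambda_g+p_k\lambda_x)/6$ and $\epsilon_k=\sqrt{2dL/\nu_k}$. By (3) and the definition of $p_k$,
$$\mu n_k/6\le\nu_k\le\psi^2n_k,\qquad \nu_k\le\nu_{k+1}\le2\nu_k.\tag{4}$$
Call level $k$ *warm* if $\nu_k\ge4L$, and *resolved* if $\epsilon_k\le\gamma/13$. Resolved levels are warm, and level $0$ is not warm.

Let $c_t'=y_t-x_t^\top\theta_{i_t}-\eta_t$. For a completed block $(i,k)$ define, with sums over the block,
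$$\xi_{i,k}=M_{i,k}^{-1}\sum_t\eta_tx_t,\qquad D_{i,k}=\Big\|\sum_tc_t'x_t\Big\|,\qquad b_{i,k}=\frac{D_{i,k}}{\nu_k}.$$
We take $\xi_{i,k}=0$ if the block is not published. Let $D=\sum_{i,k}D_{i,k}$. The first lemma controls the individual estimates.

**Lemma 1.** There is an event $\mathcal E$ of probability at least $1-1/T$ on which:

(i) Every completed block of a warm level is published, with $\lambda_{\min}(M_{i,k})\ge\nu_k$ and $\|\xi_{i,k}\|\le\epsilon_{i,k}\le\epsilon_k$.

(ii) $D\le C$ and $D=\tilde O(\psi(C+ud))$.

Let $U_{j,k}$ be the set of users of $V_j$ who complete level $k$ by round $T$, and let $u_{j,k}=|U_{j,k}|$. For $i\in U_{j,k}$, let $P_{i,k}\subseteq U_{j,k}$ consist of those who complete it no later than $i$. These sets are deterministic. The next lemma says that averaging amplifies the total corruption bias by only a logarithmic factor.

**Lemma 2.** On $\mathcal E$, the following hold for the users $i$ who complete level $k$.

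(i) If $k$ is warm, then $\|\bar\theta_{i,k+1}-\theta_i\|\le5\epsilon_k+b_{i,k}$.

(ii) If $k$ is resolved, there are $z_{i,k}\ge0$ with $\sum_iz_{i,k}\le5L\sum_ib_{i,k}$ and the following properties. If $z_{i,k}>\epsilon_k$, then $\|\bar\theta_{i,k+1}-\theta_i\|\le6z_{i,k}$. If $z_{i,k}\le\epsilon_k$, then $|P_{i,k}|/2\le q_{i,k+1}\le2|P_{i,k}|$ and
$$\Big\|\bar\theta_{i,k+1}-\theta_i-\frac1{q_{i,k+1}}\sum_{\ell\in P_{i,k}}\xi_{\ell,k}\Big\|\le z_{i,k}.$$

For $x\in\mathcal A$, let $\Delta_i(x)=\max_{x'\in\mathcal A}(x'-x)^\top\theta_i$. Let $\hat\Delta_{i,k}(x)$ be the same gap computed with $\bar\theta_{i,k}$. We measure the error of an anchor and the uncertainty left after a block by
$$f_{i,k}=\max_{x\in\mathcal A}\Big\{|x^\top(\bar\theta_{i,k}-\theta_i)|-\frac{\Delta_i(x)}2\Big\},\qquad g_{i,k}=\max_{x\in\mathcal A}\Big\{\|x\|^2_{(I+M_{i,k})^{-1}}-\frac{\hat\Delta_{i,k}(x)}{\alpha_{i,k}}\Big\}.$$
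Both are nonnegative functions of $\mathcal A$. A bar over such a function denotes its expectation over $\mathcal A$ alone.

**Lemma 3.** Given the history before block $(i,k)$ starts, its expected regret is at most $4n_k\bar f_{i,k}+4dL\alpha_{i,k}+2p_kn_k$. If the block is completed, then $\mathbb E\,\bar g_{i,k}\le6dL/n_k$.

These lemmas lead to our main result.

**Theorem 4 (Regret Upper Bound of NAVE).** Let Assumptions 1–3 hold, and let $\mu=\lambda_g+p\lambda_x$.

(a) If $\mu>0$, then for every $C\ge0$,
$$R(T)=\tilde O\Big(\sqrt{dmT}+pT+uN+\frac{\psi ud}{\gamma\mu}+\frac{\psi^2C}{\mu}\Big).$$

(b) If $\lambda_x>0$ and $N\ge2028\,dL/(\gamma^2\lambda_x)$, then, with $0/0=0$,
$$R(T)=\tilde O\big(\sqrt{dmT}+pT+uN+C/\mu\big).$$

**Discussion and Comparison.** Part (a) with $p=N=0$ and $\psi=1$ is (2). Up to logarithmic factors, it improves each part of (1).

- The coefficient of $C$ falls by a factor of at least $u\sqrt d/\gamma^2$.
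- The leading term falls by $\sqrt d$. This is consistent with the $d\sqrt{mT}$ lower bound in [1], which rests on instances with exponentially many arms.
- The clustering cost falls by at least $1/\gamma$. The proof of (1) takes $C\gtrsim\sqrt d$ for a constant regularizer, so its first term is at least of order $ud/(\gamma^2\tilde\lambda_x)$.

The regret in (2) is sublinear for every unknown $C\le T^{1-\varepsilon}$. The $\sqrt T$ barrier for unknown corruption [8, 9], which [1] invokes, therefore does not apply at a fixed positive diversity.

If the $K$ arms are independent and uniform on the sphere and $d\ge8\ln(3K)$, part (a) gives $\tilde O(\sqrt{dmT}+ud^{3/2}/\gamma+C)$; see Appendix G. For $C=0$ and known $\gamma,\lambda_x$, part (b) gives $\tilde O(\sqrt{dmT}+ud/(\gamma^2\lambda_x))$ even if $\lambda_g=0$. This recovers the known-gap clustering cost of [4].

### 5.2 The Minimax Regret

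Fix parameters with
$$2\le m\le\min\{u,e^{d/16}\},\quad 0<\lambda\le\tfrac1{64d},\quad K\ge d\ln\tfrac1\lambda,\quad C\ge1,\quad T\ge ud.$$
Let $\mathcal P$ be the class of instances with independent uniform arrivals, at most $m$ clusters, gap $\gamma=1/4$, $\lambda_x\ge1/(2d)$, $\lambda_g\ge\lambda$, and corruption at most $C$. Define
$$\Phi=\min\{C/\lambda,\ \sqrt{dCT},\ udC,\ T\}.$$

**Theorem 5 (Regret Lower Bound).** Every algorithm, even one that knows these parameters, has $R(T)=\Omega(\sqrt{dmT}+\Phi)$ on some instance in $\mathcal P$. The hard instances satisfy the assumptions of [1], and those giving $\Omega(\Phi)$ have at most two clusters.

**Theorem 6 (Matching Upper Bound).** A polynomial-time algorithm that knows these parameters has $R(T)=\tilde O(\sqrt{dmT}+\Phi+ud^2)$ on all of $\mathcal P$. Hence, for $T\ge u^2d^3$, the minimax regret over $\mathcal P$ is $\tilde\Theta(\sqrt{dmT}+\Phi)$.

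If $\lambda\ge1/(ud)$ and $C\le d\lambda^2T$, then $\Phi=C/\lambda$. So the corruption term in (2) cannot be improved in general, even when $C$ is known.

If $\lambda\le1/(ud)$ and $C\le T/(u^2d)$, then $\Phi=udC$. The work [1] asked about the factor $m$ between its upper bound $mdC$ and its lower bound $dC$. When diversity is this low, even the larger factor $u$ is necessary.

## 6 Conclusion

With diverse arms, corruption costs no more in a clustered population than the known price for a single user, and the agent need not know its level. With little diversity, the cost can grow linearly in the number of users. Theorems 5 and 6 locate the transition for well-separated clusters and well-conditioned arms. We do not claim that the clustering cost $ud/(\gamma\lambda_g)$ is optimal, and we have not studied the detection task of [1].

# Appendix

We use two standard results.

*Elliptical potential* [20]. If $\|x_t\|\le1$, $n\le T$ and $W_t=I+\sum_{s<t}x_sx_s^\top$, then $\sum_{t\le n}\|x_t\|^2_{W_t^{-1}}\le2d\ln(1+n/d)\le2dL$.

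*Matrix Chernoff* [21]. If $0\preceq X_t\preceq I$ are independent $d\times d$ matrices with $\sum_t\mathbb EX_t\succeq aI$, then $\mathbb P(\lambda_{\min}(\sum_tX_t)<a/2)\le de^{-a/8}$.

We also need an enlarged filtration. Let $\mathcal F_t$ be generated by the history through round $t$, all $T$ arm sets, and all of the agent's random bits. The arm sets and bits of rounds after $t$ are independent of the history through $\eta_t$. So $\eta_t$ remains 1-sub-Gaussian given $\mathcal F_{t-1}$, and for $\mathcal F_{t-1}$-measurable $w_t$,
$$\mathbb E\exp\Big(\sum_tw_t\eta_t-\frac12\sum_tw_t^2\Big)\le1.\tag{5}$$
If a block starts in round $t_0$, then all arms played in it, and hence $M_{i,k}$, are $\mathcal F_{t_0-1}$-measurable.

## A Proof of Lemma 1

**Eigenvalues.** Condition on the ordinary history before a block of a warm level $k$. The matrices $x_tx_t^\top\mathbb 1\{t\text{ is uniform or greedy}\}$ in the block are independent. Each has mean at least $(\lambda_g/3+p_k\lambda_x)I$. Matrix Chernoff with $a=2\nu_k\ge8L$ gives $\lambda_{\min}(M_{i,k})\ge\nu_k\ge1$, except with probability $de^{-L}$.

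**Noise.** Given $\mathcal F_{t_0-1}$, each coordinate of $\xi_{i,k}$ in a published block is sub-Gaussian with variance proxy $1/\lambda_{\min}(M_{i,k})$. Thus $\|\xi_{i,k}\|\le\epsilon_{i,k}$, except with probability $2de^{-L}$.

**Clipping.** Except with probability $2Te^{-L}$, all $|\eta_t|\le\sqrt{2L}$. Every uncorrupted reward then lies in $[-\tau,\tau]$, so $|c_t'|\le\min\{|c_t|,2\tau\}$. In particular, $D\le C$.

**Resilience.** Let $h_t(v)=\max_{x\in\mathcal A_t}|x^\top v|$. For a unit vector $v$ and a set $S\subseteq[T]$ of size $d$, Markov's inequality gives
$$\mathbb P\Big(\sum_{t\in S}h_t(v)^2>2\psi^2dL\Big)\le e^{d-2dL}.$$
Take a union bound over $S$ and over a $1/2$-net of the sphere of size at most $5^d$. The failure probability is at most $(5eT)^de^{-2dL}\le e^{-L}$. Since $v\mapsto(\sum_{t\in S}h_t(v)^2)^{1/2}$ is a seminorm, we obtain $\sum_{t\in S}h_t(v)^2\le8\psi^2dL$ for all such $S$ and all unit $v$.

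For a given $v$, let $S$ index the $d$ largest values $h_t(v)$. These sum to at most $d\psi\sqrt{8L}$, and every other value is at most $\psi\sqrt{8L}$. Therefore
$$D_{i,k}\le\sup_{\|v\|=1}\sum_{t\in(i,k)}|c_t'|h_t(v)\le\psi\sqrt{8L}\Big(2\tau d+\sum_{t\in(i,k)}|c_t|\Big).$$
Each user has $O(L)$ blocks, which gives (ii).

There are at most $T$ blocks, so the total failure probability is at most $6dTe^{-L}\le1/T$. ∎

## B Proof of Lemma 2

We drop the level index from per-user quantities and write $\epsilon=\epsilon_k$. By Lemma 1, every user $\ell$ who completes a warm level satisfies
$$\|\hat\theta_\ell-\theta_\ell-\xi_\ell\|\le D_\ell/\lambda_{\min}(M_\ell)\le b_\ell,\qquad \|\xi_\ell\|\le\epsilon_\ell\le\epsilon.\tag{6}$$
The estimates of all neighbors of $i$ lie within $4\epsilon$ of $\hat\theta_i$. This proves (i).

Now let $k$ be resolved. Let $B_j$ be the sum of $b_\ell$ over all users $\ell$ who complete level $k$ and satisfy $\ell\in V_j$ or $\|\hat\theta_\ell-\theta^j\|\le6\epsilon$. Since $\gamma\ge13\epsilon$, each user contributes to at most two of these sums. For $i\in U_{j,k}$ define
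$$z_i=b_i+2B_j/|P_{i,k}|.$$
As $i$ ranges over $U_{j,k}$, the size $|P_{i,k}|$ takes each value $1,\dots,u_{j,k}$ once. Hence
$$\sum_{i\in U_{j,k}}|P_{i,k}|^{-1}\le L,\qquad\sum_{i\in U_{j,k}}|P_{i,k}|^{-1/2}\le2\sqrt{u_{j,k}}.\tag{7}$$
It follows that $\sum_iz_i\le(1+4L)\sum_ib_i\le5L\sum_ib_i$. If $z_i>\epsilon$, part (i) gives the claimed bound $6z_i$.

Suppose $z_i\le\epsilon$. Write $P=P_{i,k}$, and let $\mathcal N$ be the neighbor set of $i$. Call $\ell$ *light* if $b_\ell\le\epsilon$. For a light user,
$$\frac{D_\ell}{\lambda_{\min}(M_\ell)}\le\frac{\sqrt{2dL\nu_k}}{\lambda_{\min}(M_\ell)}\le\epsilon_\ell,$$
so $\|\hat\theta_\ell-\theta_\ell\|\le2\epsilon_\ell$. User $i$ is light, and therefore all light users of $P$ belong to $\mathcal N$. There are three kinds of users in $P\cup\mathcal N$.

- If $\ell\in P\cap\mathcal N$, then $\|\hat\theta_\ell-\theta^j-\xi_\ell\|\le b_\ell$ by (6).
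- If $\ell\in P\setminus\mathcal N$, then $\ell$ is not light, so $\|\xi_\ell\|\le\epsilon<b_\ell$.
- If $\ell\in\mathcal N\setminus P$, then $\ell\notin V_j$ and $\|\hat\theta_\ell-\theta^j\|\le4\epsilon+2\epsilon$. By (6), $13\epsilon\le\|\theta_\ell-\theta^j\|\le7\epsilon+b_\ell$. Hence $\|\hat\theta_\ell-\theta^j\|\le6\epsilon\le b_\ell$.

All of these users contribute to $B_j$, and those of the last two kinds contribute at least $\epsilon$ each. Since $B_j\le\epsilon|P|/2$, the symmetric difference of $P$ and $\mathcal N$ has size at most $|P|/2$. This gives the bounds on $q_{i,k+1}=|\mathcal N|$. The three cases also give
$$\Big\|\sum_{\ell\in\mathcal N}(\hat\theta_\ell-\theta^j)-\sum_{\ell\in P}\xi_\ell\Big\|\le B_j.$$
Dividing by $|\mathcal N|\ge|P|/2$ finishes the proof. ∎

## C Proof of Lemma 3

We drop the indices $i,k$. Fix $\mathcal A$, and let $x^*$ and $\hat x$ be best arms under $\theta$ and $\bar\theta$. Every arm satisfies $|x^\top(\bar\theta-\theta)|\le f+\Delta(x)/2$. Applying this to $x$, $x^*$ and $\hat x$ gives
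$$\Delta(x)\le\hat\Delta(x)+2f+\tfrac12\Delta(x),\qquad \hat\Delta(x)\le\tfrac32\Delta(x)-\tfrac12\Delta(\hat x)+2f.$$
Consequently,
$$\Delta(x)\le2\hat\Delta(x)+4f,\qquad\hat\Delta(x)\le2\Delta(x)+2f.\tag{8}$$

A greedy arm has $\hat\Delta(x_t)=0$. An optimistic arm maximizes $\|x\|^2_{W_t^{-1}}-\hat\Delta(x)/\alpha$. This maximum is nonnegative, so $\hat\Delta(x_t)\le\alpha\|x_t\|^2_{W_t^{-1}}$. A uniform arm costs at most $2$. The regret bound now follows from (8) and the elliptical potential.

In an optimistic round the same maximum is at most $\|x_t\|^2_{W_t^{-1}}$. Hence, given the history before round $t$, the expectation of $\|x_t\|^2_{W_t^{-1}}$ is at least
$$\tfrac13\,\mathbb E_{\mathcal A}\max_{x\in\mathcal A}\big\{\|x\|^2_{W_t^{-1}}-\hat\Delta(x)/\alpha\big\}.$$
On every sample path this quantity is at least $\bar g/3$, because $W_t\preceq I+M$. Summing over the block and taking expectations gives $n_k\mathbb E\bar g/3\le2dL$. ∎

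## D Proof of Theorem 4

Let $Q_{i,k}=n_k\bar f_{i,k}+dL\alpha_{i,k}$. The lengths $n_k$ of all started blocks sum to at most $2T$, and only $O(L)$ levels occur. By Lemma 3 and (3),
$$R(T)\le\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{(i,k)\text{ started}}\min\{2\psi n_k,4Q_{i,k}\}\Big]+4+O(pT+uNL).\tag{9}$$

Let $k_0\ge1$ be the first resolved level. It exists under either hypothesis, though it may lie beyond the horizon. Put
$$\Gamma=\psi n_{k_0}\epsilon_{k_0},\qquad Z=\psi\sum_{k\ge k_0}n_k\sum_iz_{i,k}.$$
By (4), $n_kb_{i,k}\le6D_{i,k}/\mu$. Lemma 2 therefore gives $Z\le30L\psi D/\mu$ on $\mathcal E$. We will also use
$$d\alpha_{i,k+1}\le\sqrt{2dn_k}\le\psi n_k\epsilon_k,\qquad\sum_j\sqrt{dn_ku_{j,k}}\le\sqrt{dmT}.\tag{10}$$
The first part follows from (4), and the second from $\sum_jn_ku_{j,k}\le T$.

**Step 1: Levels up to $k_0+1$.** By (4), $n_k\epsilon_k$ is nondecreasing in $k$.

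If $k$ is not warm, then $\epsilon_k\ge1/\sqrt2$, so $2\psi n_{k+1}\le6\Gamma$. The same bound covers the blocks of level $0$.

If $k\le k_0$ is warm, then Lemma 2(i), (3) and (10) give, on $\mathcal E$,
$$Q_{i,k+1}\le(10+L)\Gamma+12\psi D_{i,k}/\mu.\tag{11}$$
So levels up to $k_0+1$ contribute $\tilde O(u\Gamma+\psi D/\mu)$ to the sum in (9).

**Step 2: Bonuses at later levels.** Let $k\ge k_0$ and work on $\mathcal E$. If $z_{i,k}\le\epsilon_k$, then $d\alpha_{i,k+1}\le2\sqrt{dn_k/|P_{i,k}|}$ by Lemma 2. Otherwise $d\alpha_{i,k+1}\le\psi n_kz_{i,k}$ by (10). Using (7) and (10),
$$\sum_{k\ge k_0}\sum_idL\alpha_{i,k+1}=\tilde O(\sqrt{dmT}+Z).$$

**Step 3: Noise in an average.** Fix $k>k_0$ and a cluster $j$ with $U=U_{j,k}\ne\emptyset$. Define the deterministic numbers
$$a=\sqrt{n_k/(2du_{j,k-1})},\qquad s=a/(16L).$$
Call $\ell\in U$ *tuned* if $\alpha_{\ell,k}\ge a$ and $M_{\ell,k}\succeq I$. This event is $\mathcal F_{t_0-1}$-measurable, where $t_0$ is the first round of block $(\ell,k)$. For $i\in U$, let $P_i'$ be the set of tuned users in $P_{i,k}$, and put
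$$X_i=\max_{x\in\mathcal A}\Big(\Big|x^\top\sum_{\ell\in P_i'}\xi_{\ell,k}\Big|-\frac s2\sum_{\ell\in P_i'}\|x\|^2_{M_{\ell,k}^{-1}}\Big)_+ .$$

For fixed $x$, apply (5) with $w_t=\pm s\,x^\top M_{\ell,k}^{-1}x_t$ in the blocks $(\ell,k)$ with $\ell\in P_i'$, and $w_t=0$ elsewhere. Here $\sum_tw_t^2=s^2\sum_{\ell\in P_i'}\|x\|^2_{M_{\ell,k}^{-1}}$. Summing over arms and signs gives $\mathbb Ee^{sX_i}\le1+2K$. By Jensen's inequality, $\mathbb E\bar X_i\le L/s$.

Define the nonnegative variable
$$Y_{j,k}=\sum_{i\in U}\frac{2\bar X_i}{|P_{i,k}|}+2sL\sum_{\ell\in U}\bar g_{\ell,k},$$
and set $Y_{j,k}=0$ if $U_{j,k}$ is empty. By (7), Lemma 3 and $u_{j,k}\le u_{j,k-1}$,
$$n_k\mathbb EY_{j,k}\le2L^2n_k/s+12sdL^2u_{j,k}\le65L^3\sqrt{dn_{k-1}u_{j,k-1}}.\tag{12}$$
This step does not condition on $\mathcal E$.

**Step 4: Contraction.** Keep $j,k$ fixed and work on $\mathcal E$. An untuned $\ell\in U$ has $q_{\ell,k}>2u_{j,k-1}\ge2|P_{\ell,k-1}|$. Lemma 2 at level $k-1$ then forces
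$$z_{\ell,k-1}>\epsilon_{k-1}\ge\epsilon_k\ge\|\xi_{\ell,k}\|.$$
So, in both cases of Lemma 2(ii) at level $k$, there is a vector $v_i$ such that for all $x$,
$$|x^\top(\bar\theta_{i,k+1}-\theta^j)|\le\frac2{|P_{i,k}|}\Big|x^\top\sum_{\ell\in P_i'}\xi_{\ell,k}\Big|+|x^\top v_i|,\qquad \|v_i\|\le6z_{i,k}+\frac2{|P_{i,k}|}\sum_{\ell\in U}z_{\ell,k-1}.$$

All users in $U$ have the same true gaps $\Delta(x)$. A tuned $\ell$ has $I+M_{\ell,k}\preceq2M_{\ell,k}$. By the definition of $g_{\ell,k}$ and (8), every $x\in\mathcal A$ satisfies
$$\frac s2\|x\|^2_{M_{\ell,k}^{-1}}\le sg_{\ell,k}+\frac sa\hat\Delta_{\ell,k}(x)\le sg_{\ell,k}+\frac{\Delta(x)+f_{\ell,k}}{8L}.$$
Combine the last two displays with the definition of $X_i$. The total coefficient of $\Delta(x)$ is at most $1/(4L)\le1/2$, so it is absorbed in the definition of $f_{i,k+1}$. Averaging over $\mathcal A$ and using (3),
$$\bar f_{i,k+1}\le\frac1{|P_{i,k}|}\Big[2\bar X_i+\sum_{\ell\in U}\Big(2s\bar g_{\ell,k}+\frac{\bar f_{\ell,k}}{4L}+2\psi z_{\ell,k-1}\Big)\Big]+6\psi z_{i,k}.$$

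Let $S_k=n_k\sum_j\sum_{i\in U_{j,k-1}}\bar f_{i,k}$. Sum the last inequality over $i$ using (7), then over $j$, and multiply by $n_{k+1}=2n_k$:
$$S_{k+1}\le\tfrac12S_k+2n_k\sum_jY_{j,k}+8L\psi n_{k-1}\sum_iz_{i,k-1}+12\psi n_k\sum_iz_{i,k}.$$
Summing over $k>k_0$ and rearranging,
$$\sum_{k>k_0}S_k\le2S_{k_0+1}+4\sum_{k>k_0}\sum_jn_kY_{j,k}+O(LZ).$$
The first term on the right is bounded by (11). The second has expectation $\tilde O(\sqrt{dmT})$ by (12) and (10).

**Step 5: Conclusion.** Substituting Steps 1, 2 and 4 into (9),
$$R(T)=\tilde O\big(\sqrt{dmT}+pT+uN+u\Gamma+\psi\,\mathbb E[D\mathbb 1_{\mathcal E}]/\mu\big).$$

For (a), minimality of $k_0$ and (4) give $\epsilon_{k_0}>\gamma/(13\sqrt2)$. Hence
$$\Gamma=\psi\,\frac{n_{k_0}}{\nu_{k_0}}\cdot\frac{2dL}{\epsilon_{k_0}}=O\Big(\frac{\psi dL}{\gamma\mu}\Big).$$
Now use $D=\tilde O(\psi(C+ud))$ and $\psi\le2/\gamma$.

For (b), a level with $n_k\ge3N$ has $\nu_k\ge\lambda_xN/6\ge338dL/\gamma^2$, so it is resolved. Thus $\Gamma\le n_{k_0}\le6N$. Now use $D\le C$. ∎

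## E Proof of Theorem 5

The noise is standard Gaussian. Arms are independent and uniform on the basis vectors $\mathbf e_1,\dots,\mathbf e_d$. A round offers one arm with probability $d\lambda$, and $K$ arms otherwise. Then $\lambda_x=1/d$, and the single-arm rounds ensure $\lambda_g\ge\lambda$.

Call a round *full* if it offers every basis vector. A round fails to be full with probability at most $d\lambda+de^{-K/d}\le2d\lambda\le1/2$.

**The corruption term.** Suppose an algorithm has regret at most $R=\Phi/3000$ on every instance in $\mathcal P$ with these arms and at most two clusters. We consider only the first $n$ rounds, where
$$n=\min\{T,\lfloor uC/(64\lambda)\rfloor\}.$$
Since $uC/(64\lambda)\ge udC$, we have $n\ge2u$, $n\ge\Phi/2\ge40R$, and $dnC\ge\Phi^2/128$. Put
$$w=5R/d+4\lambda n,\qquad s=\min\{u,\lfloor uC/(8w)\rfloor\}.$$
Each term of $w$ is at most $\min\{uC,n\}/16$. So $w\le n/8$ and $s\ge1$.

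In the *null instance*, every user has preference $0.4\,\mathbf e_1$ and there is no corruption. The expected number of plays of arms other than $\mathbf e_1$ is at most $2.5R+2d\lambda n\le(d-1)w$. By averaging, there are an index $a\ge2$ and a set $S$ of $s$ users such that the number $X$ of plays of $\mathbf e_a$ for users in $S$ satisfies
$$\mathbb EX\le sw/u\le C/8.$$

In the *alternative instance*, the users of $S$ have preference $0.4\,\mathbf e_1+0.8\,\mathbf e_a$. They subtract $0.8$ from the reward on the first $\lfloor C\rfloor$ plays of $\mathbf e_a$ for users in $S$. Run both instances with the same randomness. The runs coincide on the event $F=\{X\le C\}$ of the null run, and $\mathbb P(F^c)\le1/8$.

Let $Y$ count the full rounds whose user is in $S$. It is binomial with mean $y\ge sn/(2u)\ge1$, so $\mathbb EY^2\le2y^2$. By Cauchy–Schwarz, $\mathbb E[Y\mathbb 1_{F^c}]\le y/2$. In the alternative instance, each of these rounds costs at least $0.4$ unless $\mathbf e_a$ is played. Therefore
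$$R\ge0.4\,\mathbb E[(Y-X)\mathbb 1_F]\ge0.4\Big(\frac{sn}{4u}-\frac{sw}u\Big)\ge\frac{sn}{20u}.$$

As $R\le n/40$, this forces $s<u$, and so $s\ge uC/(16w)$. Thus
$$5R^2/d+4\lambda nR=Rw\ge nC/320.$$
Either $R\ge C/(2560\lambda)$, or $R^2\ge dnC/3200\ge(\Phi/640)^2$. Both contradict $R=\Phi/3000$.

**The stochastic term.** Let $d'=\lfloor d/2\rfloor$. Then $d'\ge4$, because $e^{d/16}\ge2$. By the Gilbert–Varshamov bound, there are $m\le e^{(d-d')/8}$ words $\omega_j\in\{0,1\}^{d-d'}$ with pairwise Hamming distance at least $(d-d')/4$. Split the users into $m$ clusters of size at most $2u/m$, use no corruption, and set
$$\theta^j=\Big(\delta\,\mathbf e_{a_j},\ -\frac{\omega_j}{2\sqrt{d-d'}}\Big),\qquad\delta=\frac14\sqrt{d'm/T}\le\frac14,$$
with $a_1,\dots,a_m$ independent and uniform in $[d']$. These instances lie in $\mathcal P$.

Fix $j$ and the other indices. Let $\mathbb P_a$ be the law of the interaction when $a_j=a$. Let $\mathbb P_0$ be the law when the first component of $\theta^j$ is replaced by zero. Cluster $j$ appears in at most $2T/m$ rounds in expectation, so
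$$\frac1{d'}\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{\delta^2}2\cdot\frac{2T}{md'}=\frac1{16}.$$
By Pinsker's inequality, the average total variation distance is at most $1/4$.

The event that round $t$ is full and $i_t\in V_j$ is independent of the past. Given this event, the probability of playing $\mathbf e_{a_j}$, averaged over $a_j$, is therefore at most $1/d'+1/4\le1/2$. Every other arm costs at least $\delta$. The average regret is thus at least $\delta T/4=\Omega(\sqrt{dmT})$.

The larger of the two bounds proves the theorem. ∎

## F Proof of Theorem 6

Apply Theorem 4(b) with $N=O(d^2L)$. The choice $p=0$ gives the claim when $\Phi=C/\lambda$. The choice $p=\sqrt{dC/T}$ gives it when $\Phi=\sqrt{dCT}\le T/3$. If $\Phi\ge T/3$, the claim is trivial. It remains to achieve $\tilde O(\sqrt{dmT}+ud^2+udC)$. For this we combine uniform exploration [4], the weights of [9], and the block argument of Appendix C.

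**Clustering.** Play uniformly on each user's first $n=\lceil c(d^2L+dC)\rceil$ visits, where $c$ is a large absolute constant. As in Appendix A, with probability at least $1-1/T$, every user who finishes these visits has Gram matrix at least $(n/4d)I$ and least-squares error at most
$$\sqrt{8d^2L/n}+4dC/n<1/16.$$
On finishing, a user joins the group of an earlier user whose estimate is within $1/8$ of its own. If there is none, it starts a new group. On the event above, groups coincide with clusters. At a cost of $2un+2$, we may therefore analyze the version that is given the true groups.

**Learning within a group.** Cut the remaining $T_j$ rounds of a group with preference $\theta$ into blocks of lengths $n_k=2^k$. Let $\bar\theta_0=0$ and $\beta=2+\sqrt{2L}$. Each block starts with the matrix $W=I$, and $W_t$ denotes its value before round $t$. In block $k$, play an arm maximizing $x^\top\bar\theta_k+8\beta\|x\|_{W_t^{-1}}$. Then add $w_tx_tx_t^\top$ to the matrix, where
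$$\sigma_t=\|x_t\|_{W_t^{-1}},\qquad w_t=\min\{1,1/(C\sigma_t)\}.$$
At the end of the block, set $\bar\theta_{k+1}=W^{-1}\sum_tw_tr_tx_t$ with the final matrix $W$.

The elliptical potential gives $\sum_t\min\{\sigma_t^2,\sigma_t/C\}\le2dL$. Hence
$$\sum_t\sigma_t\le A_k:=\sqrt{2dLn_k}+2dLC.$$
For any $x$ in the unit ball,
$$x^\top(\bar\theta_{k+1}-\theta)=-x^\top W^{-1}\theta+x^\top W^{-1}\sum_tw_tc_tx_t+x^\top W^{-1}\sum_tw_t\eta_tx_t .$$
The first two terms are each at most $\|x\|_{W^{-1}}$ in absolute value. Given $\mathcal F_{t_0-1}$, the third is sub-Gaussian with variance proxy $\|x\|^2_{W^{-1}}\le1$. So, for all $x\in\mathcal A$,
$$|x^\top(\bar\theta_{k+1}-\theta)|\le\beta\|x\|_{W^{-1}}+\zeta,$$
where $\zeta\ge0$ and $\mathbb E\zeta\le2Ke^{-L}\le1/T$.

Define $f_k$ and $\hat\Delta_k$ as in Section 5.1, and let $g_k=\max_{x\in\mathcal A}\{\|x\|_{W^{-1}}-\hat\Delta_k(x)/(8\beta)\}$. The argument of Appendix C, with the norm in place of its square, shows that block $k$ has expected regret at most $4n_k\mathbb E\bar f_k+16\beta A_k$. It also shows that $n_k\mathbb E\bar g_k\le A_k$ if the block is completed. By (8), $f_{k+1}\le\beta g_k+f_k/4+\zeta$. Thus
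$$n_{k+1}\mathbb E\bar f_{k+1}\le\tfrac12n_k\mathbb E\bar f_k+2\beta A_k+2,\qquad\bar f_0\le1 .$$
Summing over blocks bounds the group's regret by $\tilde O(\sqrt{dT_j}+dC)$. Summing over at most $m\le u$ groups and adding the clustering cost gives the required bound.

Finally, $ud^2\le\sqrt{dT}$ when $T\ge u^2d^3$, so the minimax rate follows from Theorem 5. ∎

## G Arm Distributions

**The model of [1].** There the arms are i.i.d., their second moment matrix has least eigenvalue $\lambda_x$, and $(v^\top x)^2$ has sub-Gaussian tails with parameter $\sigma^2$ for every unit $v$. As in Lemma 6 of [1],
$$\mathbb E\min_{x\in\mathcal A}(v^\top x)^2\ge\int_0^{\lambda_x}\big(1-e^{-(\lambda_x-s)^2/(2\sigma^2)}\big)^K\,ds=\tilde\lambda_x .$$
Hence $\lambda_g\ge\tilde\lambda_x$.

Suppose the sizes $|\mathcal A_t|\le K$ vary but are determined by the round and the user sequence. Run one copy of NAVE for each size. Each copy satisfies Assumptions 1–3, so (2) holds with $\tilde\lambda_x$ in place of $\lambda_g$ and an extra factor of at most $K$.

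For $d\ge2$, this factor is $O(\log T)$ whenever (1) is nontrivial. Indeed, take two orthonormal eigenvectors of $\mathbb Exx^\top$ with eigenvalues $a,b$, and let $v$ be uniform on the unit circle of their span. Then
$$\mathbb E_v\operatorname{Var}\big((v^\top x)^2\big)\ge\tfrac38(a+b)^2-\tfrac38(a^2+b^2)-\tfrac14ab\ge\lambda_x^2/2 .$$
So $\sigma=\Omega(\lambda_x)$ and $\tilde\lambda_x\le e^{-\Omega(K)}$. The term $u/\tilde\lambda_x^2$ in (1) then exceeds $T$ unless $K=O(\log T)$.

**The sphere.** Let the $K$ arms be independent and uniform on the unit sphere, with $d\ge8\ln(3K)$. For unit $v$, the even moments of $\sqrt d\,v^\top x$ are at most those of a standard Gaussian. Hence $\mathbb E\exp(d\,h(v)^2/4)\le\sqrt2K$. By Jensen's inequality, we may take $\psi^2=4\ln(3K)/d\le1/2$.

For $\theta=0$ we have $\mathbb Ex_\theta x_\theta^\top=I/d$. For $\theta\ne0$, let $v=\theta/\|\theta\|$ and $\kappa=\mathbb E(v^\top x_\theta)^2$. By rotational symmetry, the eigenvalues of $\mathbb Ex_\theta x_\theta^\top$ are $\kappa$ and $(1-\kappa)/(d-1)$. Sign symmetry gives $\kappa\ge\frac12\mathbb Eh(v)^2\ge1/(2d)$, and (3) gives $\kappa\le1/2$. Thus $\lambda_g\ge1/(2d)$ and $\psi^2/\lambda_g\le8\ln(3K)$. Theorem 4(a) now gives $R(T)=\tilde O(\sqrt{dmT}+ud^{3/2}/\gamma+C)$.
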